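# Limits of Gain Adaptation in Mean-Preserving Consensus with Bounded Transmissions: A Threshold at Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust consensus with a bounded transmit function converges at the rate $t^{-1/2}$ when its gain is large enough for the value that it converges to. It has been suggested that the sensors could adapt the gain to this unknown value. The limits of such adaptation are determined for a fixed sigmoidal transmit function and symmetric $\alpha$-stable channel noise. The protocols considered may be nonlinear and time-varying and may use memory. They must take non-degenerate steps of order $1/t$, have no drift at consensus, and preserve the network average in expectation for all states and memory contents. For $\alpha\ge1$, it is shown that no such protocol with bounded bias attains the rate $t^{-1/2}$ from every initial state. For $\alpha<1$, an unbiased protocol that does so is constructed from the noise law. At distance $w$ from saturation, the normalized variance of its updates is $\exp(O(w^{-\alpha/(1-\alpha)}))$. This order in the exponent is proved necessary along a sequence $w\to0$, whereas the Fisher information benchmark is polynomial in $1/w$. A superpolynomial lower bound persists when the normalized drift of the average is only required to be bounded.

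## I. Introduction

Sensors that have no fusion center can average their measurements through repeated exchanges with their neighbours. Over wireless links, they must do so with limited peak power and under impulsive interference, which is often modelled by an $\alpha$-stable law [4]. The robust consensus (RC) algorithm of Dasarathan, Tepedelenlioğlu, Banavar and Spanias [1], which builds on [2], [3], addresses both difficulties. Each sensor transmits a bounded function $h$ of its state and passes the received differences through a bounded function $f$. The states converge to a common random limit $\theta^*$. The network average is a martingale, which makes $\theta^*$ unbiased and gives a bound on its mean squared error (MSE) that does not depend on the measurements.

The speed of convergence does depend on the measurements. With step size $a/t$, Theorem 5 of [1] gives the rate $t^{-1/2}$ at a limit $\theta_0$ provided that
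$$2a\lambda_2(\mathbf L)\,g'(0)\,h'(\theta_0)>1,\tag{1}$$
where $\mathbf L$ is the graph Laplacian, $n$ is the channel noise and $g(x)=\mathrm E f(x+n)$. A bounded increasing $h$ has $\inf h'=0$, so no single $a$ satisfies (1) everywhere. The best $a$ is proportional to $1/h'(\theta_0)$. It makes the norm of the asymptotic covariance equal to a graph constant times
$$\frac{\mathrm E f^2(n)}{g'(0)^2h'(\theta_0)^2}\ \ge\ \frac1{Jh'(\theta_0)^2},\tag{2}$$
where $J$ is the Fisher information of the noise. Section IV-D of [1] presents this value as a benchmark, and suggests that the sensors might approach it by adapting $a$ while they converge.

Earlier work gives reason to expect this. Adaptive gains attain the optimal variance in scalar stochastic approximation [5], [6], and in distributed estimation from a stream of observations [7]. The heavy-tailed estimators of [8], [9] also use a stream of observations, so they have no average to preserve. Known lower bounds concern linear protocols [10] or the information carried by coded transmissions [11]. None of these results involves the transmit nonlinearity, and to our knowledge the suggestion has not been examined.

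The obvious adaptation, in which node $i$ uses the gain $a/h'(x_i)$, destroys the martingale property. In this paper we ask whether some other rule can adapt and keep that property. We consider all protocols that are *regular* (non-degenerate steps of order $1/t$, with no drift at consensus) and *conservative* (the expected updates sum to zero for all states and memory contents). For a fixed sigmoidal $h$ and symmetric $\alpha$-stable noise, we prove the following.

1. For time-invariant memoryless link rules, the bound (2) acquires a second term under the gain that the benchmark requires. This term is positive wherever $h$ is curved (Theorem 1).
2. For $\alpha\ge1$, a condition of the form (1) is necessary for every protocol in the class. Hence none with bounded bias has the rate $t^{-1/2}$ from every initial state (Theorem 2 and Corollary 1).
3. For $\alpha<1$ and a known noise law, condition (1) can be removed. We find the least possible growth of the update variance near saturation, in the sense of a limit superior and up to a constant in the exponent (Corollary 1 and Theorem 3).
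4. If the normalized expected updates only need a bounded sum, the benchmark is still missed by a superpolynomial factor along a sequence of limits (Theorem 4).

The mechanism is simple. Noise forces a node's expected update to depend smoothly on its neighbours' signals. Conservation then forces it to depend just as smoothly on its own signal. A gain proportional to $1/h'$, however, is singular at the edge of the signal range.

Section II recalls some polynomial inequalities, and Section III defines the model. The results are proved in Section IV and illustrated in Section V. Section VI concludes.

### Notations and Conventions

Vectors are in boldface, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write $\|\phi\|_I=\sup_I|\phi|$, and $\partial_l$ for the derivative in the $l$th coordinate. Throughout, $w\in(0,1/2]$ and $U_w=[-1+w,1-w]$. The positive constants $c$ and $C$ may change from line to line. The letter $\alpha$ always denotes the stable index.

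## II. Review of Polynomial Approximation

The facts in this section are classical [12]. Let $I$ be an interval of length $m$, and let $P$ be a polynomial of degree less than $k$. Markov's inequality gives
$$\|P'\|_I\le 2k^2m^{-1}\|P\|_I .\tag{3}$$
Let $I'$ be what remains of $I$ when a fraction $r\le1/2$ is cut from one end. The extremal growth of Chebyshev polynomials, together with $\operatorname{arcosh}(1+4r)\le3\sqrt r$, gives
$$\|P\|_I\le e^{3k\sqrt r}\,\|P\|_{I'} .\tag{4}$$
If $P$ is the Taylor polynomial of degree $k-1$ of a smooth function $\phi$ about a point of $I$, then
$$\|\phi-P\|_I\le m^k\|\phi^{(k)}\|_I/k! .\tag{5}$$

Interpolation at $k$ Chebyshev nodes is a projection $\mathcal I$ of norm at most $k$, so its error is at most $2k$ times the right side of (5). Now let $H$ be defined on a cube $Q\subset\mathbb R^N$ of side at most $m$, with $|\partial_l^kH|\le B$ for each $l$. The identity $1-\mathcal I_1\cdots\mathcal I_N=\sum_l\mathcal I_1\cdots\mathcal I_{l-1}(1-\mathcal I_l)$ yields a polynomial $P$, of degree less than $k$ in each variable, with
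$$\|H-P\|_Q\le 2Nk^Nm^kB/k! .\tag{6}$$
No mixed derivatives of $H$ are needed.

## III. Channel and Protocol Model

### A. Channel Model

There are $N\ge2$ nodes, and node $i$ has neighbour set $\mathbb N_i$ and state $x_i(t)$. Time starts at an integer $t_0\ge1$, when the state vector $\mathbf X(t_0)$ holds the measurements. The average of the states is $\bar x(t)$, and $\bar x=\bar x(t_0)$. As in [1], node $j$ transmits $u_j(t)=h(x_j(t))$, and node $i$ receives
$$y_{ij}(t)=u_j(t)+n_{ij}(t),\qquad j\in\mathbb N_i .$$
The noise samples are independent over ordered pairs and time, with a common symmetric density $p>0$. We normalize the peak amplitude to one, which only rescales the noise. The *headroom* of a state $\theta$ is $\delta(\theta)=1-|h(\theta)|$.

### B. Protocol Model

Node $i$ may keep an arbitrary memory $z_i(t)$, such as its whole history and private random bits. A *protocol* is a recursion
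$$x_i(t+1)=x_i(t)+\frac1t\,F_{i,t}\big(u_i(t),z_i(t),\mathbf y_i(t)\big),\tag{7}$$
where $\mathbf y_i=(y_{ij})_{j\in\mathbb N_i}$ and the functions $F_{i,t}$ are measurable. Any adaptive gain is absorbed into $F_{i,t}$. The history before the noise of step $t$ is drawn is denoted by $\mathcal F_t$. The *drift* is
$$G_{i,t}(\mathbf u,\mathbf z)=\mathrm E\,F_{i,t}\big(u_i,z_i,(u_j+n_{ij})_{j\in\mathbb N_i}\big).$$

A protocol is **regular** if the following hold for every $w$.

- **(R1)** $F_{i,t}(u,z,\mathbf y)$ is bounded uniformly over $u\in U_w$ and all $i,t,z,\mathbf y$.
- **(R2)** $G_{i,t}(u\mathbf 1,\mathbf z)=0$ for all $i,t,u,\mathbf z$.
- **(R3)** $\sum_i\operatorname{var}F_{i,t}$ is bounded away from zero over $\mathbf u\in U_w^N$, all $\mathbf z$ and all large $t$.

The bound in (R1) may grow arbitrarily fast as $w\to0$.

A protocol is **conservative** if
$$\sum_{i=1}^NG_{i,t}(\mathbf u,\mathbf z)=0\quad\text{for all }t,\mathbf u,\mathbf z.\tag{8}$$
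It has **bounded leakage** if this sum is bounded in absolute value by a constant $\eta$. The RC algorithm has $F_{i,t}=a\sum_jf(y_{ij}-u_i)$ and is regular and conservative.

A protocol is **root-$t$ convergent** if it has three properties:

- From every initial state, $\mathbf X(t)\to\theta^*\mathbf 1$ almost surely (a.s.) for some integrable $\theta^*$.
- From every initial state, $\sqrt t\,(\mathbf X(t)-\theta^*\mathbf 1)$ is tight.
- The bias $\mathrm E\theta^*-\bar x$ is bounded over all initial states.

We measure the noise that a protocol admits by its *variance profile*
$$V(w)=\frac1N\limsup_{t\to\infty}M_t(w)^2,\qquad M_t(w)^2=\sup_{u\in U_w,\ \mathbf z}\ \sum_i\mathrm E\,F_{i,t}\big(u,z_i,(u+n_{ij})_j\big)^2 .\tag{9}$$
It is non-increasing in $w$, and it is finite by (R1). For the RC algorithm, $V(w)=a^2N^{-1}\sum_i|\mathbb N_i|\,\mathrm Ef^2(n)$. This is the eigenvalue, in the direction $\mathbf 1$, of the asymptotic covariance in [1, Theorem 5].

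## IV. Gain Adaptation under Impulsive Channel Noise

**Assumptions**

**(A1) Graph:** The graph is undirected and connected.

**(A2) Transmit Nonlinearity:** $h$ is a $C^1$ map of $\mathbb R$ onto $(-1,1)$ with $h'>0$. For some $q\in[1,\infty)$, $\log h'(\theta)/\log\delta(\theta)\to q$ as $|\theta|\to\infty$.

**(A3) Smooth Noise:** $p$ is smooth, and there are $A\ge1$ and $s\ge0$ such that
$$\left(\int\frac{p^{(k)}(y-v)^2}{p(y)}\,dy\right)^{1/2}\le A^{k+1}(k!)^{1+s},\qquad k\ge0,\ |v|\le2.\tag{10}$$

Assumption (A2) holds for $\tanh$ with $q=1$, and for the arctangent used in [1] with $q=2$. It implies that $h'(\theta)\to0$ as $|\theta|\to\infty$. By the Cauchy–Schwarz inequality, (10) makes every $p^{(k)}$ integrable. This justifies the differentiations under the integral sign below.

**Lemma 1.** *Stable noise with characteristic function $e^{-|\gamma\omega|^\alpha}$, $0<\alpha\le2$, satisfies (A3) with $s=\max\{0,1/\alpha-1\}$. The sum of a non-degenerate centered Gaussian and any independent symmetric noise satisfies (A3) with $s=0$.*

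*Proof:* Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Its derivatives are orthogonal in $L^2(1/\varphi)$, with squared norms $k!\,\sigma^{-2k}$. Expanding in $v$ and using $(k+j)!\le2^{k+j}k!\,j!$, we get
$$\int\frac{\varphi^{(k)}(y-v)^2}{\varphi(y)}\,dy=\sum_{j\ge0}\frac{v^{2j}(k+j)!}{(j!)^2\sigma^{2k+2j}}\le 2^kk!\,\sigma^{-2k}e^{2v^2/\sigma^2}.$$
The map $(a,b)\mapsto a^2/b$ is jointly convex, so the integral in (10) for a mixture is at most the mixture of the integrals. This proves the second claim and the case $\alpha=2$.

For $\alpha<2$, the noise is Gaussian with a random variance $\sigma^2$, and $p(y)\asymp(1+|y|)^{-1-\alpha}$ [13]. Integrating $\mathrm Ee^{-\omega^2\sigma^2/2}=e^{-|\gamma\omega|^\alpha}$ against $\omega^{2k-1}$ over $(0,\infty)$ gives
$$k!\,\mathrm E\sigma^{-2k}=(2\gamma^2)^{-k}\,\Gamma(1+2k/\alpha)\le C^k(k!)^{2/\alpha},\qquad k\ge1.$$
Convexity now gives (10) for $v=0$. Other values of $v$ follow because $p(y-v)\le Cp(y)$ for $|v|\le2$. ∎

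### A. A Second-Order Fisher Information Bound

We begin with *link rules*, for which $F_{i,t}=\sum_{j\in\mathbb N_i}F(u_i,y_{ij})$. Put $G(u,v)=\mathrm EF(u,v+n)$ and $b_1(u)=\partial_vG(u,v)|_{v=u}$. The linearized drift at $\theta\mathbf 1$ is $-\kappa(\theta)\mathbf L$, where
$$\kappa(\theta)=b_1(h(\theta))\,h'(\theta).$$
For the RC algorithm, $\kappa=ag'(0)h'$, and $\mathrm EF^2/\kappa^2$ is the left side of (2). Tuning $a$ as in [1] sets $\kappa$ to a value that depends only on the graph. Exact adaptation therefore means keeping $\kappa$ constant.

**Theorem 1.** *Let (A1)–(A3) hold, and put $J=\int(p')^2/p$ and $J_2=\int(p'')^2/p$. For every regular conservative link rule, $b_1$ is $C^1$ and*
$$\mathrm EF(u,u+n)^2\ge\frac{b_1(u)^2}{J}+\frac{b_1'(u)^2}{J_2}.\tag{11}$$
*If $\kappa$ is a non-zero constant on an open interval, then $h$ is $C^2$ there, and at $u=h(\theta)$,*
$$\frac{\mathrm EF(u,u+n)^2}{\kappa^2}\ge\frac1{Jh'(\theta)^2}+\frac{h''(\theta)^2}{J_2\,h'(\theta)^6}.\tag{12}$$

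*Proof:* Let one node transmit $u$ and all the others transmit $v$. Then (8) and (R2) give $G(u,v)=-G(v,u)$.

Put $b_2(u)=\partial_v^2G(u,v)|_{v=u}$. By (R1), locally uniformly in $u$,
$$G(u,u+d)=b_1(u)d+\tfrac12b_2(u)d^2+O(|d|^3).$$
The function $G$ is locally uniformly Lipschitz in $v$, and by antisymmetry also in $u$. Hence $b_2$ is continuous, being a locally uniform limit of the continuous functions $d^{-2}[G(u,u+d)+G(u,u-d)]$.

Expanding both terms of $G(u,u+d)+G(u+d,u)=0$ gives
$$\frac{b_1(u+d)-b_1(u)}{d}=\frac{b_2(u)+b_2(u+d)}2+O(|d|).$$
Therefore $b_1'=b_2$.

The numbers $b_1(u)$ and $b_2(u)$ are the inner products in $L^2(p)$ of $F(u,u+\cdot)$ with $-p'/p$ and $p''/p$. These two functions are orthogonal, since one is odd and the other is even. Bessel's inequality gives (11). If $\kappa$ is constant, then $h'=\kappa/b_1(h)$ is $C^1$ and $b_1'(h)=-\kappa h''/(h')^3$, which gives (12). ∎

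The use of Bessel's inequality is Bhattacharyya's [14]. What conservation adds is the identity $b_1'=b_2$, which turns any variation of the gain into extra variance.

### B. A Result on Separately Smooth Functions

The next lemma bounds a gradient near the boundary of a cube, using derivative bounds that deteriorate there. For $s=0$ it is a form of Bernstein's theorem on separately analytic functions [15], [16]. We follow his method of polynomial approximation, applied here on shrinking cubes.

**Lemma 2.** *There are $\epsilon\in(0,1/2]$ and $C$, depending only on $N,A,s$, with the following property. Let $H$ be smooth in each variable separately on $(-1,1)^N$. Let $M$ be a finite non-increasing function such that*
$$|\partial_l^kH|\le M(w)A^k(k!)^{1+s}\quad\text{on }U_w^N$$
*for all $l$, $w$ and $k\ge1$. Then, for all $l$, $w$ and $\mathbf u\in U_w^N$,*
$$|\partial_lH(\mathbf u)|\le C\sum_{j\ge0}e^{-2^j}M\big(\max\{w,\epsilon2^{-js}\}\big).\tag{13}$$

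*Proof:* After reflecting coordinates, assume that all entries of $\mathbf u$ are non-negative. Define
$$k_j=2^j,\qquad m_j=e^{-4}A^{-1}k_j^{-s},\qquad r=(6N)^{-2},\qquad \epsilon_j=rm_{j+1}.$$
Thus $\epsilon_j=\epsilon2^{-js}$ with $\epsilon=rm_1$. Put $M_j=M(\max\{w,\epsilon_j\})$ and consider the cubes
$$Q_j=\prod_i[u_i-m_j,\,u_i],\qquad Q_j'=\prod_i[u_i-m_j,\,u_i-\epsilon_j].$$
Since $m_j\le1/2$, we have $Q_j\subset U_w^N$ and $Q_j'\subset U^N_{\max\{w,\epsilon_j\}}$.

For $k=k_j$ we have $m_j^kA^k(k!)^s\le e^{-4k}$. Hence (6) gives polynomials $P_j$ and $\tilde P_j$, of degree less than $k_j$ in each variable, with
$$\|H-P_j\|_{Q_j'}\le CM_je^{-3k_j},\qquad\|H-\tilde P_j\|_{Q_j}\le CM(w)e^{-3k_j}.$$

Both $P_j$ and $P_{j+1}$ approximate $H$ on $\prod_i[u_i-m_{j+1},u_i-\epsilon_j]$. This set is $Q_{j+1}$ with a fraction $r$ cut from each coordinate interval. Applying (4) in each coordinate costs a total factor $e^{6Nk_j\sqrt r}=e^{k_j}$, so
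$$\|P_{j+1}-P_j\|_{Q_{j+1}}\le C\big(M_je^{-2k_j}+M_{j+1}e^{-5k_j}\big).$$
The factor in (3) is $8k_j^2/m_{j+1}\le Ce^{k_j}$. Therefore
$$|\partial_l(P_{j+1}-P_j)(\mathbf u)|\le C\big(M_je^{-k_j}+M_{j+1}e^{-k_{j+1}}\big).\tag{14}$$

It remains to identify the limit of $\partial_lP_j(\mathbf u)$. The same argument, with $\tilde P_{j+1}$ in place of $P_{j+1}$, gives $|\partial_l(\tilde P_{j+1}-P_j)(\mathbf u)|\le CM(w)e^{-k_j}\to0$. Now restrict attention to the edge of $Q_j$ through $\mathbf u$ in direction $l$. By (5), $\tilde P_j$ differs there by at most $CM(w)e^{-3k_j}$ from the Taylor polynomial of $H$ at $\mathbf u$ of degree $k_j-1$. So (3) gives $\partial_l\tilde P_j(\mathbf u)\to\partial_lH(\mathbf u)$, and hence $\partial_lP_j(\mathbf u)\to\partial_lH(\mathbf u)$.

Since $P_0$ is constant, summing (14) proves (13). ∎

### C. A Lower Bound for Conservative Protocols

We first record how the noise smooths the drift. Differentiate
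$$G_{i,t}=\int F_{i,t}(u_i,z_i,\mathbf y)\prod_{j\in\mathbb N_i}p(y_j-u_j)\,d\mathbf y$$
in a variable $u_l$ with $l\ne i$. Apply the Cauchy–Schwarz inequality with the weight $\prod_jp(y_j-u_i)$. Then (9) and (10) give
$$|\partial_l^kG_{i,t}(\mathbf u,\mathbf z)|\le M_t(w)A^{N+k}(k!)^{1+s},\qquad l\ne i,\ u_i\in U_w.\tag{15}$$

Define the largest gain at headroom $w$ by
$$K(w)=\limsup_{t\to\infty}\ \sup\big\{|\partial_lG_{i,t}(\mathbf u,\mathbf z)|:\ l\ne i,\ \mathbf u\in U_w^N,\ \mathbf z\big\}.$$
A small gain forces slow convergence. The proof of this is in the style of non-convergence arguments for stochastic approximation [17].

**Lemma 3.** *Let (A1)–(A3) hold, let the protocol be regular, and let $0<\beta<1/2$. Then $t^\beta\|\mathbf X(t)-\theta^*\mathbf 1\|\to\infty$ a.s. on the event that $\mathbf X(t)\to\theta^*\mathbf 1$ and*
$$N^2K\big(\delta(\theta^*)/2\big)\,h'(\theta^*)<\beta .$$

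*Proof:* Each such $\theta^*$ is interior to a compact interval $I$ with rational endpoints such that $h(I)\subset U_w$ and $N^2K(w)\max_Ih'<\lambda<\beta$, for some $w$ and $\lambda$. Fix one such $I,w,\lambda$ and a large time $t_1$. Let $\tau$ be the first $t\ge t_1$ with $\mathbf X(t)\notin I^N$, and put $\mathbf D(t)=\mathbf X(t)-\bar x(t)\mathbf 1$.

There are countably many pairs $(I,t_1)$, and $\|\mathbf X(t)-\theta^*\mathbf 1\|\ge\|\mathbf D(t)\|$. It therefore suffices to show that $\liminf t^\lambda\|\mathbf D(t)\|>0$ a.s. on $\{\tau=\infty\}$.

Let $t_1\le t<\tau$. By (R2), $G_{i,t}(\mathbf u,\mathbf z)=G_{i,t}(\mathbf u,\mathbf z)-G_{i,t}(u_i\mathbf 1,\mathbf z)$. Since $|x_l-x_i|\le\sqrt2\|\mathbf D\|$, the drift vector has norm at most $N^2(K(w)+o(1))\max_Ih'\,\|\mathbf D(t)\|$. For large $t_1$ this gives
$$\big\|\mathrm E[\mathbf D(t+1)\mid\mathcal F_t]\big\|\ge\Big(\frac t{t+1}\Big)^{\lambda}\|\mathbf D(t)\|.\tag{16}$$
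The updates of different nodes are independent given $\mathcal F_t$. By (R3), the conditional covariance of $\mathbf D(t+1)$ therefore has trace at least $c/t^2$. By (R1), $\|\mathbf D(t+1)-\mathbf D(t)\|\le C/t$.

First, put $Z_t=t\|\mathbf D(t)\|^2$. Since $2\lambda<1$, we have $\mathrm E[Z_{t+1}\mid\mathcal F_t]\ge Z_t+c/t$ before $\tau$. Start at any fixed time before $\tau$ with $Z_t<1$, and stop when $Z_t\ge1$ or $t=\tau$. The stopped process is bounded and $\sum1/t=\infty$, so the stopping time is a.s. finite. Hence $Z_t\ge1$ infinitely often, a.s. on $\{\tau=\infty\}$.

Next, let $Y_t$ be $t^\lambda\|\mathbf D(t)\|$ stopped at $\tau$. By (16) and Jensen's inequality, it is a submartingale. In its Doob decomposition, the total martingale increment $W_t$ after time $t$ has conditional variance at most
$$C\sum_{k\ge t}k^{2\lambda-2}\le C't^{2\lambda-1}.$$
If $\tau>t$ and $Z_t\ge1$, then $Y_t^2\ge t^{2\lambda-1}$. Cantelli's inequality then gives $\Pr[W_t>-Y_t\mid\mathcal F_t]\ge1/(1+C')$.

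Since $\liminf_kY_k\ge Y_t+W_t$, the event $\mathcal B=\{\liminf_k Y_k>0\}$ satisfies $\Pr[\mathcal B\mid\mathcal F_t]\ge1/(1+C')$ infinitely often on $\{\tau=\infty\}$. By Lévy's zero–one law, $\mathcal B$ holds a.s. on $\{\tau=\infty\}$. ∎

**Theorem 2.** *Let (A1)–(A3) hold. There are $\epsilon$ and $C$, depending only on $N,A,s$, such that the following holds for every regular conservative protocol, every initial state and every $\beta\in(0,1/2)$. Put*
$$\Lambda=C\sum_{j\ge0}e^{-2^j}\sqrt{V(\epsilon2^{-js})}.\tag{17}$$
*Then $t^\beta\|\mathbf X(t)-\theta^*\mathbf 1\|\to\infty$ a.s. on the event that $\mathbf X(t)\to\theta^*\mathbf 1$ and $\Lambda h'(\theta^*)<\beta$.*

*Proof:* Fix $t$ and $\mathbf z$. By (8), $G_{i,t}=-\sum_{j\ne i}G_{j,t}$. Each term on the right satisfies (15) in the variable $u_i$. Thus $G_{i,t}$ satisfies the hypothesis of Lemma 2 in all $N$ variables, with $M=NA^NM_t$.

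For fixed $w$, (R1) bounds $M_t(\max\{w,\epsilon2^{-js}\})$ uniformly in $t$ and $j$. We may therefore take the limit superior in $t$ inside the sum (13). Since $V$ is non-increasing, this gives $N^2K(w)\le\Lambda$ for every $w$, with a suitable $C$. Lemma 3 completes the proof. ∎

**Corollary 1.** *Let (A1)–(A3) hold.*

*(i) If $s=0$, no regular conservative protocol is root-$t$ convergent. This covers stable noise with $\alpha\ge1$, and every symmetric noise with an independent Gaussian component.*

*(ii) If $s>0$, every regular conservative root-$t$ convergent protocol satisfies*
$$\limsup_{w\to0}\ w^{1/s}\log V(w)\ge\epsilon^{1/s}.\tag{18}$$
*For stable noise with $\alpha<1$, the exponent is $1/s=\alpha/(1-\alpha)$.*

*Proof:* Suppose that the protocol is root-$t$ convergent and $\Lambda<\infty$. Then $\Lambda h'(\theta)<1/4$ for all $\theta$ above some $\Theta$. The bias is bounded, so $\Pr[\theta^*>\Theta]>0$ when $\bar x$ is large. Theorem 2 now contradicts tightness. Hence $\Lambda=\infty$.

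For $s=0$ this is impossible, because $V(\epsilon)<\infty$. For $s>0$ it forces $\log V(\epsilon2^{-js})\ge2^j$ for infinitely many $j$, which gives (18). ∎

For $s=0$, Theorem 2 also applies on bounded ranges. The rate $t^{-1/2}$ at a limit $\theta_0$ requires $C\sqrt{V(\epsilon)}\,h'(\theta_0)\ge1$. This is condition (1) up to a constant, since $\sqrt V$ is proportional to $a$ for the RC algorithm. The quantity $V(\epsilon)$ involves only a fixed central interval of states. A protocol that is fast at one remote value must therefore already have a variance of order $1/h'(\theta_0)^2$ in that interval, just as the non-adaptive algorithm does.

### D. An Adaptive Protocol for $\alpha<1$

We now show that both the threshold and the exponent in Corollary 1 are exact for stable noise. The protocol uses the characteristic function of the noise and a lower bound on $\lambda_2(\mathbf L)$.

**Theorem 3.** *Let (A1) and (A2) hold. Suppose that the noise has a positive characteristic function $e^{-\psi(\omega)}$, and that*
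$$\psi^*(w):=\sup_\omega\,[\psi(\omega)-w|\omega|]<\infty\quad\text{for all }w.$$
*Then there is a memoryless regular conservative protocol that is root-$t$ convergent. From every initial state, it satisfies $\mathrm E\theta^*=\bar x$ and $\mathrm E(\theta^*-\bar x)^2\le Ct_0^{-1/2}$. Moreover,*
$$\log V(w)\le2\psi^*(w)+C\log(1/w).\tag{19}$$
*The constant $C$ does not depend on the initial state, on $t_0$ or on $w$. For stable noise with $\alpha<1$,*
$$\psi^*(w)=(1-\alpha)(\alpha\gamma/w)^{\alpha/(1-\alpha)}.$$

*Proof:* We construct the protocol, and then prove its convergence and its rate.

*Construction.* Let $S(u)=\sin(\pi u/2)$ and expand $S(v)^m=\sum_rc_{m,r}e^{\mathrm i\pi rv/2}$. Here $|c_{m,r}|$ is the probability that $m$ fair signs sum to $r$. Dividing by the characteristic function, as in deconvolution [18], define the real trigonometric polynomial
$$T_m(y)=\sum_rc_{m,r}\,e^{\psi(\pi r/2)}\,e^{\mathrm i\pi ry/2}.$$
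Then $\mathrm ET_m(v+n)=S(v)^m$. Since $\psi(\omega)\le\psi^*(w)+w|\omega|$,
$$|T_m(y)|\le2e^{\psi^*(w)}\cosh^m(\pi w/2).\tag{20}$$

Fix an integer $\bar q>q$, so that $h'\ge c\,\delta^{\bar q}$ on $\mathbb R$. For $R\ge0$ put
$$\Phi_R(u,y)=a\sum_{k=0}^R\binom{k+\bar q}{\bar q}S(u)^{2k}\big[T_{2k+1}(y)-S(u)T_{2k}(y)\big].$$
Its mean at $y=v+n$ is the antisymmetric function
$$g_R(u,v)=a\,[S(v)-S(u)]\sum_{k=0}^R\binom{k+\bar q}{\bar q}\big(S(u)S(v)\big)^{2k}.\tag{21}$$
Each $\Phi_R$ is bounded. Choose $R(t)\uparrow\infty$ so slowly that $|\Phi_{R(t)}|\le Ct^{1/4}$ for all $t\ge1$, and set
$$F_{i,t}=\sum_{j\in\mathbb N_i}\Phi_{R(t)}(u_i,y_{ij}).$$
Antisymmetry gives (8) and (R2).

For $u\in U_w$ we have $|S(u)|\le\cos(\pi w/2)$. The function $\cos x\cosh x=1-x^4/6+O(x^8)$ is strictly decreasing on $[0,\pi/4]$, so $\cos(\pi w/2)\cosh(\pi w/2)\le1-cw^4$. By (20), $\Phi_R$ therefore converges uniformly on $U_w\times\mathbb R$ to a continuous $\Phi_\infty$, and on that set
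$$|\Phi_R|\le Ce^{\psi^*(w)}w^{-4(\bar q+1)}.$$
This proves (R1) and (19).

The function $\Phi_\infty(u,\cdot)$ is not constant, because its mean depends on $v$. Hence $\operatorname{var}\Phi_\infty(u,v+n)$ is positive and continuous on $U_w^2$. Uniform convergence then gives (R3).

*Convergence.* The average is a martingale whose increments have variance at most $Ct^{-3/2}$. As in [1], [3], it converges a.s. and in $L^2$ to an unbiased $\theta^*$, whose MSE is at most $Ct_0^{-1/2}$.

With $\mathbf D(t)$ as in Lemma 3, pairing the two ends of each edge gives
$$\mathrm E\big[\|\mathbf D(t+1)\|^2\mid\mathcal F_t\big]\le\|\mathbf D(t)\|^2-\frac2t\mathcal E_t+\frac1{t^2}\sum_i\mathrm E[F_{i,t}^2\mid\mathcal F_t],\tag{22}$$
where
$$\mathcal E_t=\sum_{\{i,j\}}(x_j-x_i)\,g_{R(t)}(u_i,u_j)\ \ge\ a\sum_{\{i,j\}}(x_j-x_i)[S(u_j)-S(u_i)]\ \ge0 .$$
The last term of (22) is $O(t^{-3/2})$. By the Robbins–Siegmund theorem [19], $\|\mathbf D(t)\|$ converges and $\sum\mathcal E_t/t<\infty$ a.s.

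The path is thus bounded, and $\mathcal E_t\to0$ along a subsequence. The graph is connected and $S\circ h$ is strictly increasing, so every limit point of that subsequence is a consensus state. Hence $\mathbf D(t)\to\mathbf 0$ and $\mathbf X(t)\to\theta^*\mathbf 1$.

*Rate.* By (21), the limiting gain at $\theta$, with $u=h(\theta)$, is
$$\kappa(\theta)=\frac{a\,h'(\theta)S'(u)}{(1-S(u)^4)^{\bar q+1}}.$$
We have $S'(u)\ge\delta(\theta)$ and $1-S(u)^4\le5\delta(\theta)^2$, so $\kappa\ge ca$ on $\mathbb R$. Choose $a$ so that $\kappa\ge2/\lambda_2(\mathbf L)$ everywhere.

Every $\theta$ then has a compact neighbourhood $I$ such that, for large $t$ and $\mathbf X(t)\in I^N$,
$$\mathcal E_t\ge\mathbf X(t)^{\mathrm T}\mathbf L\mathbf X(t)/\lambda_2(\mathbf L)\ge\|\mathbf D(t)\|^2 .$$
Let $\tau$ be the exit time from $I^N$ after a large time $t_1$, and put $e_t=\mathrm E[\|\mathbf D(t)\|^2;\tau>t]$. By (22) and (R1), $e_{t+1}\le(1-2/t)e_t+C/t^2$, so $e_t=O(1/t)$ by induction. The average stopped at $\tau$ has increments of size $O(1/t)$, so $\mathrm E[(\bar x(t)-\theta^*)^2;\tau=\infty]=O(1/t)$.

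It follows that $t\,\mathrm E[\|\mathbf X(t)-\theta^*\mathbf 1\|^2;\tau=\infty]$ is bounded. Countably many events of the form $\{\tau=\infty\}$ cover almost all paths, which proves tightness. Finally, the formula for $\psi^*$ follows by maximizing $(\gamma\omega)^\alpha-w\omega$ over $\omega\ge0$. ∎

### E. Protocols with Bounded Leakage

The failure of the benchmark does not depend on (8) holding exactly.

**Theorem 4.** *Let (A1)–(A3) hold, and let $0<\mu<1/(2+s)$. Every regular root-$t$ convergent protocol with bounded leakage has $V(w)>\exp(w^{-\mu})$ for arbitrarily small $w$.*

*Proof:* Suppose that $V(w)\le\exp(w^{-\mu})$ for all small $w$, and put $\nu=(2+s)\mu<1$. For each small $w$ and all large $t$, we then have $A^NM_t(w)\le\exp(w^{-\mu})$.

Fix such $w$ and $t$, and let $u_i\in U_w$. Let $\phi$ be $G_{i,t}$ as a function of one variable $u_l$, $l\ne i$. Take $k=\lceil w^{-\mu}\rceil\ge2$ and $m=(eAk^s)^{-1}$. Every point of $U_w$ lies in a subinterval of $U_w$ of length $m$. By (5) and (15), the Taylor polynomial of degree $k-1$ at that point is within $1$ of $\phi$ on the subinterval. Hence (3) gives
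$$\|\phi'\|_{U_w}\le C_1w^{-\nu}\big(\|\phi\|_{U_w}+1\big).\tag{23}$$

Fix $\zeta\in(\nu,1)$ and put $w_{j+1}=w_j^{1/\zeta}$. Take $w_0$ so small that the above applies to all $w\le w_0$ and $C_1w_jw_{j+1}^{-\nu}\le1/2$ for all $j$. Each point of $U_{w_{j+1}}$ is within $w_j$ of $U_{w_j}$. So (23), with $w=w_{j+1}$, gives
$$\|\phi\|_{U_{w_{j+1}}}\le2\|\phi\|_{U_{w_j}}+1.\tag{24}$$

Now enlarge $U_{w_j}^N$ to $U_{w_{j+1}}^N$ one coordinate at a time. Suppose that all the drifts are bounded by $B$ before coordinate $l$ is enlarged. Afterwards, (24) gives $|G_{i,t}|\le2B+1$ for $i\ne l$. Bounded leakage then gives $|G_{l,t}|\le(N-1)(2B+1)+\eta$.

Let $B_j=\limsup_t\sup_{i,\mathbf z}\|G_{i,t}\|_{U_{w_j}^N}$. We have shown that
$$B_{j+1}+1\le(2N+\eta)^N(B_j+1),$$
and $B_0<\infty$ by (R1). For $w\in[w_{j+1},w_j]$ we have $j=O(\log\log(1/w))$. Thus (23) yields
$$K(w)\le Cw^{-\nu}\big(\log(1/w)\big)^{C}\quad\text{for all small }w.$$

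Since $\nu<1\le q$, (A2) implies that $K(\delta(\theta)/2)\,h'(\theta)\to0$ as $\theta\to\infty$. As in Corollary 1, Lemma 3 now contradicts root-$t$ convergence. ∎

## V. Examples

Table I collects the results for regular root-$t$ convergent protocols under (A1) and (A2). For comparison, the logarithm of the Fisher benchmark (2) at headroom $w$ is only $(2q+o(1))\log(1/w)$.

**Table I.** Growth of $\log V(w)$. The lower bounds hold along a sequence $w\to0$.

| Noise | Conservative protocols | Protocols with bounded leakage |
|---|---|---|
| Stable with $\alpha\ge1$, or with a Gaussian component | none exists | at least $w^{-1/2+o(1)}$ |
| Stable with $\alpha<1$ | optimal order $w^{-\alpha/(1-\alpha)}$ | at least $w^{-\alpha/(1+\alpha)+o(1)}$ |
| Laplacian | $O(\log(1/w))$ is attained | $O(\log(1/w))$ is attained |

The last row follows from Theorem 3, because $\psi(\omega)=\log(1+\gamma^2\omega^2)$ gives $\psi^*(w)=2\log(1/w)+O(1)$. It shows that the threshold is set by the smoothness of the density. Stable laws with $\alpha<1$ allow adaptation because their densities are not analytic, although their tails are heavier.

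For a concrete case, take $h=\tanh$ and Cauchy noise of scale $\gamma$. Then $J=1/(2\gamma^2)$ and $J_2=1/\gamma^4$. By Theorem 1, a regular conservative link rule that holds $\kappa$ constant near $\theta_0$ exceeds the Fisher benchmark by a factor of at least
$$1+\tfrac12\gamma^2\sinh^2(2\theta_0).$$
This factor becomes significant once the headroom is comparable to the noise scale.

With the same $h$ and $\alpha=1/2$, the protocol of Theorem 3 is root-$t$ convergent. Its variance profile at headroom $\delta(\theta_0)$ is $\exp(O(e^{2|\theta_0|}))$. By (18), no regular conservative root-$t$ convergent protocol avoids this doubly exponential growth along some sequence of limits. The benchmark grows only like $e^{4|\theta_0|}$.

## VI. Conclusions

We studied whether consensus with a fixed bounded transmit function can adapt its gain to the unknown limit while preserving the average in expectation. For regular protocols and stable noise, the answer changes at the Cauchy law. For $\alpha\ge1$, the gain condition of [1] is necessary up to a constant. For $\alpha<1$ it can be removed, and the order of the logarithm of the resulting update variance has been determined.

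The lower bounds require conservation, or bounded leakage, for all states and memory contents. They do not cover protocols that violate both, that change $h$ over time, or that transmit anything other than $h(x_i)$. For the new protocol we proved tightness at the rate $t^{-1/2}$, but not asymptotic normality. The best constant in (18) and the best exponent in Theorem 4 remain open.

## References

[1] S. Dasarathan, C. Tepedelenlioğlu, M. K. Banavar, and A. Spanias, "Robust consensus in the presence of impulsive channel noise," *IEEE Trans. Signal Process.*, vol. 63, pp. 2118–2129, 2015. Numbering follows arXiv:1408.3704.

[2] S. Dasarathan, C. Tepedelenlioğlu, M. K. Banavar, and A. Spanias, "Non-linear distributed average consensus using bounded transmissions," arXiv:1302.5371, 2013.

[3] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, 2009.

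[4] J. Ilow and D. Hatzinakos, "Analytic alpha-stable noise modeling in a Poisson field of interferers or scatterers," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[5] J. H. Venter, "An extension of the Robbins–Monro procedure," *Ann. Math. Statist.*, vol. 38, 1967.

[6] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

[7] S. Kar, J. M. F. Moura, and H. V. Poor, "Distributed linear parameter estimation: Asymptotically efficient adaptive strategies," *SIAM J. Control Optim.*, vol. 51, pp. 2200–2229, 2013.

[8] D. Jakovetic, M. Vukovic, D. Bajovic, A. K. Sahu, and S. Kar, "Distributed recursive estimation under heavy-tail communication noise," *SIAM J. Control Optim.*, vol. 61, pp. 1582–1609, 2023.

[9] M. Vukovic, D. Jakovetic, D. Bajovic, and S. Kar, "Nonlinear consensus+innovations under correlated heavy-tailed noises: Mean square convergence rate and asymptotics," *SIAM J. Control Optim.*, vol. 62, pp. 376–399, 2024.

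[10] G. Chen, L. Y. Wang, C. Chen, and G. Yin, "Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises," arXiv:1510.07021, 2015.

[11] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514, 2015.

[12] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[13] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[14] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[15] S. Bernstein, "Sur l'ordre de la meilleure approximation des fonctions continues par des polynômes de degré donné," *Mém. Acad. Roy. Belgique*, 1912.

[16] V.-A. Nguyên, "Recent developments in the theory of separately holomorphic mappings," *Colloq. Math.*, vol. 117, 2009.

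[17] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[18] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.

[19] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.
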